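# PARTITIONED BUNDLE METHOD FOR APPROXIMATE STATIONARITY OF PARTIALLY SEPARABLE LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We describe a randomized partitioned bundle method for a function of $n$ variables that is bounded below and is a sum of $m$ Lipschitz elements, which may be nonsmooth and nonconvex. Suppose that each variable shares elements with a bounded number of other variables and that Lipschitz constants in the individual variables are known. Then the method finds a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein from $O(\delta^{-1}\varepsilon^{-2})$ gradients, up to a factor polylogarithmic in $m$, $n$, $1/\delta$ and $1/\varepsilon$. The published bounds for general Lipschitz functions have orders $\delta^{-1}\varepsilon^{-3}$ and $n\delta^{-1}\varepsilon^{-2}$. For elements of bounded size with arbitrary overlap, we obtain the same rate for a weaker, elementwise notion of stationarity, using gradients and Lipschitz constants of the elements. Neither exponent can be lowered by a method that uses gradients without function values and whose cost is polynomial in the element size.

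**Key words:** *nonsmooth optimization, nonconvex optimization, large-scale optimization, partially separable problems, bundle-type methods, Goldstein subdifferential, oracle complexity*

**Mathematics Subject Classification:** *65K05, 90C26, 90C60*

## 1 Introduction

Large problems of robust data fitting and image restoration often have an objective of the form

$$F(x)=\sum_{i=1}^m f_i(Z_i^Tx),\qquad x\in R^n, \tag{1}$$

where $Z_i$ consists of the columns of the unit matrix with indices in a small set $S_i$. We assume that the elements $f_i$ are Lipschitz and that every variable occurs in some element. No convexity, regularity or semismoothness is required. Let $N_j$ be the union of the sets $S_i$ containing $j$, and put

$$r=\max_i|S_i|,\qquad q=\max_j|N_j|.$$

Thus $q$ bounds the number of nonzeros in a row of a partitioned matrix $\sum_i Z_iB_iZ_i^T$. Chained functions $\sum_i f_i(x_i,x_{i+1})$ have $q=3$, and penalties on differences of adjacent pixels have $q=5$.

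Lukšan and Vlček [20] adapted the partitioned updates of Griewank and Toint [13] to such functions. They established global convergence, and in their experiments the total number of evaluations changes little between $n=50$ and $n=1000$. Their analysis gives no rate. It leaves open whether the structure (1) only makes the linear algebra cheaper, or whether it also reduces the number of evaluations needed.

The usual finite-time target is based on the subdifferential of Goldstein [12],

$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F(y),$$

where $\partial F$ is the Clarke subdifferential [5]. This set is convex and compact. A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\varepsilon$.

For an $L$-Lipschitz function with initial gap $\Delta$, randomized methods find such a point in about $\Delta L^2/(\delta\varepsilon^3)$ evaluations [21], [8], [7]. This order is optimal for stochastic gradients [7], and the complexity with exact gradients is studied further in [16]. Davis et al. [8] remove one power of $1/\varepsilon$ at the price of the dimension: they need about $n\Delta L/(\delta\varepsilon^2)$ values and gradients. Deterministic methods admit no dimension-free bound [15] and in fact need exponentially many evaluations [9], [17]. For *convex* elements, the structure (1) is known to save evaluations [10]. We know of no published result of this kind for general Lipschitz elements.

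We show that for the functions (1) one power of $1/\varepsilon$ can be removed with only a logarithmic dependence on the dimension. Two cases are treated together.

- **Case S (sparse interaction).** Numbers $L_j>0$ are known such that $F$ is $L_j$-Lipschitz in the variable $x_j$. An evaluation at $y$ returns only $\nabla F(y)$. We put $K(x)=\partial_\delta F(x)$.
- **Case P (arbitrary overlap).** Lipschitz constants $\Lambda_i>0$ of the $f_i$ are known, and $L_j=\sum_{i:\,j\in S_i}\Lambda_i$. An evaluation at $y$ returns all the gradients $\nabla f_i(Z_i^Ty)$. We put $K(x)=\sum_iZ_i\,\partial_\delta f_i(Z_i^Tx)$. This set contains $\partial_\delta F(x)$ and may be larger.

In both cases the sets $S_i$ are known and $L=(\sum_jL_j^2)^{1/2}$. In Case S, the smallest admissible $L_j$ give $L\le q\operatorname{Lip}(F)$ (Remark 1), so $L$ conceals no dependence on $n$. With probability at least $1-\beta$, our method finds $z$ with $\operatorname{dist}(0,K(z))\le\varepsilon$ in

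$$O\!\left(q^{14}\omega^5\,\frac{(\Delta+L\delta)L}{\delta\varepsilon^2}\right)\ \text{(Case S)},\qquad O\!\left(r^{3}\omega^5\,\frac{(\Delta+L\delta)L}{\delta\varepsilon^2}\right)\ \text{(Case P)} \tag{2}$$

evaluations, where $\omega$ is the logarithm defined in (5). The method uses no function values. Among such methods, the exponents of $\delta$ and $\varepsilon$ are the best possible in a bound polynomial in $q$ or $r$.

The gain has a simple source. An average of $N$ sampled gradients has an error of order $N^{-1/2}$. For the functions (1) this error lies, up to a remainder of order $N^{-1}$, in directions in which $K(x)$ is wide anyway. Each small block of variables can detect these directions from its own bundle of gradient differences. A block keeps its bundle for as long as its own variables stay nearly fixed.

Several ingredients are borrowed. Directions of minimum norm computed from random gradients come from gradient sampling [3], and the link between smoothing and $\partial_\delta F$ is used in [19]. The grouping of variables is that of Curtis, Powell and Reid [6]. Lemma 1(b) resembles Håstad's argument for improving on a random assignment [14]. The telescoping estimator is in the spirit of multilevel sampling [11], and the dyadic update schedule follows robust interior point methods [18]. Our lower bound uses chains of hidden random directions as in [4], and an oracle that is rarely informative as in [1].

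Section 2 states the method and Section 3 proves (2). Section 4 contains the lower bound. Section 5 comments on the subproblem and on the scope of the results.

## 2 Description of the new method

We first fix a Borel field $G$ equal to $\nabla F$ almost everywhere. In Case P, let $G(y)=\sum_iZ_ig_i(Z_i^Ty)$, where $g_i=\nabla f_i$ if this gradient exists and $g_i=0$ otherwise. In Case S, let $G_j(y)=\limsup_{k\to\infty}k\,(F(y+e_j/k)-F(y))$, which depends only on the variables in $N_j$. In both cases $|G_j|\le L_j$, and all vectors of $K(x)$ have norm at most $L$.

Next we split gradient differences into *blocks* $b$:

$$G(y')-G(y)=\sum_bD_b(y,y'). \tag{3}$$

Each block has an index set $R_b$ with $|R_b|\le\chi$. The vector $D_b(y,y')$ is supported in $R_b$, depends only on the coordinates of $y$ and $y'$ in $R_b$, and has norm at most $\mu_b$. All terms of (3), and $G(y)$, are obtained from $\kappa+1$ evaluations.

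In Case P, the blocks are the elements. We take $R_i=S_i$, $\chi=r$, $\kappa=1$, $\mu_i=2\Lambda_i$ and $D_i=Z_i(g_i(Z_i^Ty')-g_i(Z_i^Ty))$.

In Case S, the blocks are the variables. We take

$$R_j=\{k:N_k\cap N_j\ne\emptyset\},\qquad \chi=\kappa=q^2,\qquad \mu_j=2\Big(\sum_{k\in N_j}L_k^2\Big)^{1/2}.$$

Greedy coloring divides the variables into groups $J_1,\dots,J_\kappa$, some possibly empty, such that the sets $N_j$, $j\in J_c$, are disjoint. Consequently, *each component of $G$ depends on at most one variable of each group*. Let $y^{[c]}$ agree with $y'$ on $J_1\cup\dots\cup J_c$ and with $y$ elsewhere. For $j\in J_c$, let $D_j(y,y')$ agree with $G(y^{[c]})-G(y^{[c-1]})$ on $N_j$ and vanish elsewhere. Then (3) holds. Moreover, $D_j$ is the change of $G$ caused by replacing only the $j$-th coordinate of $y^{[c-1]}$ by $y'_j$.

The variables are scaled by the weights

$$a_k=\sum_{b:\,k\in R_b}\mu_b,\qquad M_b^2=\mu_b\sum_{k\in R_b}a_k,\qquad W_k^2=\sum_{b:\,k\in R_b}M_b^2,\qquad W^2=\sum_kW_k^2. \tag{4}$$

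With $\bar\Delta=\Delta+L\delta$ and an absolute constant $C_0\ge1$ fixed in Lemma 2, the parameters are

$$\omega=\log\frac{16(m+n)\bar\Delta}{\beta\delta\varepsilon},\qquad \alpha=\frac1{8\kappa},\qquad A=C_0\kappa\chi\omega,\qquad p=\Big\lceil\log_2\frac{8AW}{\varepsilon}\Big\rceil, \tag{5}$$

$$\sigma_k=\frac{\delta W_k}{\omega W},\qquad \rho=\frac{\delta}{64\kappa\chi(p+2)\omega W},\qquad \rho_k=\rho W_k,\qquad \tau=\frac{\rho}{8Ap}. \tag{6}$$

Let $u$ denote a random vector whose coordinates are independent and have densities $e^{-|s|/\sigma_k}/(2\sigma_k)$. Gradients are sampled around a center $z$, which follows the iterate $x^t$ with some delay.

**Algorithm 1**

**Data:** A point $x^0$, a bound $\Delta\ge F(x^0)-\inf F$, tolerances $\delta>0$ and $0<\varepsilon\le L$, and a failure probability $0<\beta<1$.

**Step 0: Initiation.** Draw independent copies $u^1,\dots,u^{2^{p+1}}$ of $u$. Set $z=x^0$ and $t=0$.

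**Step 1: Center update.** Let $\nu_t$ be the largest $\ell\le p$ such that $2^\ell$ divides $t$ (so $\nu_0=p$). For every $k$ with $|x_k^t-z_k|>(p+1-\nu_t)\rho_k$, *reset* $z_k$ to a point of $x^0_k+\rho_k\mathbb Z$ nearest to $x_k^t$. Denote the resulting center by $z^t$.

**Step 2: Bundle update.** For each *level* $\ell=0,\dots,\nu_t$, replace the stored vectors of that level by
$$D_b^{\ell,s}=D_b(z^t+u^s,\;z^t+u^{s+2^\ell})\qquad\text{for all } b \text{ and } 1\le s\le2^\ell.$$

**Step 3: Bundle selection.** For each block $b$, let $\ell_b$ be the largest $\ell\le p$ such that no $z_k$, $k\in R_b$, has been reset since level $\ell$ was last computed.

**Step 4: Aggregation.** Set
$$\tilde g^t=G(z^t+u^1)+\sum_b\sum_{\ell=0}^{\ell_b}2^{-\ell-1}\sum_sD_b^{\ell,s},\qquad e_t=A\Big(\sum_bM_b^2\,4^{-\ell_b}\Big)^{1/2}.$$

**Step 5: Direction determination.** Find the vector $g^t$ of minimum norm in
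$$Q_t=\Big\{\tilde g^t+\alpha\sum_b2^{-\ell_b}\sum_s\lambda_{b,s}D_b^{\ell_b,s}:\ |\lambda_{b,s}|\le1\Big\}.$$

**Step 6: Stopping criterion.** If $\|g^t\|+e_t\le3\varepsilon/4$, return $z^t$.

**Step 7: New point.** Set $x^{t+1}=x^t-\tau g^t$, increase $t$ by one and go to Step 1.

A lower level is never older than a higher one. Hence all vectors used in Steps 4 and 5 equal those that would be computed at the current center. The centers lie in a countable grid, so with probability one all requested gradients exist.

## 3 Properties of the new method

Throughout this section, $C$ denotes positive absolute constants that do not depend on $C_0$, and $T=\lceil16\bar\Delta/(\tau\varepsilon^2)\rceil$.

**Remark 1** In Case S, the smallest admissible $L_j$ is the essential supremum of $|G_j|$. The functions $G_j$, $j\in J_c$, depend on disjoint sets of variables. They therefore come close to these suprema simultaneously on a set of positive measure, which gives $\sum_{j\in J_c}L_j^2\le\operatorname{Lip}(F)^2$. Summing over the groups, we get $L\le q\operatorname{Lip}(F)$.

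**Remark 2** From (4) we have $2L_k\le a_k\le W_k$ and $\sum_bM_b^2=\sum_ka_k^2\le W^2\le\chi\sum_ka_k^2$. In Case P, $a_k=2L_k$. In Case S, each index lies in at most $\chi$ sets $R_b$, so $\sum_ka_k^2\le\chi^2\sum_b\mu_b^2\le4\chi^2qL^2$. Thus

$$W\le2q^{7/2}L\quad\text{(Case S)},\qquad W\le2r^{1/2}L\quad\text{(Case P)}. \tag{7}$$

Since $q,r\le n$ and $L/\varepsilon\le\bar\Delta/(\delta\varepsilon)$, it follows that

$$p+\log T\le C(\omega+\log C_0). \tag{8}$$

Write $v_b$ for the restriction of $v\in R^n$ to $R_b$. For numbers $c_b\ge0$, two applications of the Cauchy–Schwarz inequality give

$$\sum_b\mu_bc_b\|v_b\|\le\sum_k|v_k|\sum_{b:\,k\in R_b}\mu_bc_b\le\|v\|\Big(\sum_ka_k\sum_{b:\,k\in R_b}\mu_bc_b^2\Big)^{1/2}=\|v\|\Big(\sum_bM_b^2c_b^2\Big)^{1/2}. \tag{9}$$

**Remark 3** Every $g\in Q_t$ satisfies $|g_k|\le L_k+(p+1)a_k/2+\alpha a_k\le2pW_k$. Hence $\tau|g_k^t|\le\rho_k$. So the centers $z^t$, $t<T$, lie in a fixed grid $\Gamma$ with $2T+1$ values in each coordinate. By Step 1, we also have

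$$|x_k-z_k^t|\le(p+2)\rho_k=\frac{\sigma_k}{64\kappa\chi}\qquad\text{for all }x\in[x^t,\,x^t-\tau g^t]. \tag{10}$$

The smoothed function $\bar F(x)=E\,F(x+u)$ is continuously differentiable, with gradient $\bar g(x)=E\,G(x+u)$. Since $E\|u\|\le\sqrt2\,\delta/\omega\le\delta$, it satisfies $\bar F(x^0)-\inf\bar F\le\bar\Delta$. For independent copies $y,y'$ of $z+u$, define

$$\zeta_b(z,v)=E\,|v^TD_b(y,y')|,\qquad \zeta(z,v)=\sum_b\zeta_b(z,v).$$

The first lemma shows that $K(z)$ extends beyond $\bar g(z)$ by a fixed fraction of the *sum* of these local fluctuations.

**Lemma 1** *For all $z,v\in R^n$, the following statements hold.*

*(a) $E\,D_b(y,y')=0$ for every block $b$.*

*(b) $v^T\bar g(z)+4\alpha\,\zeta(z,v)\le\max_{g\in K(z)}v^Tg+\varepsilon\|v\|/4$.*

*(c) If $|x_k-z_k|\le\sigma_k/(64\kappa\chi)$ for all $k$, then $|v^T(\bar g(x)-\bar g(z))|\le\alpha\,\zeta(z,v)/4$.*

**Proof.** (a) In Case P, interchanging $y$ and $y'$ changes the sign of $D_b$. In Case S, let $D_j'$ be the change of $G$ caused by replacing the $j$-th coordinate of $y$ by $y_j'$. For $j\in J_c$, the point $y^{[c-1]}$ is distributed as $y$ and is independent of $y'_j$. So $D_j$ has the same distribution as $D_j'$. Interchanging $y_j$ and $y_j'$ changes the sign of $D_j'$. In both cases $D_b$ is thus symmetric. This proves (a), and shows that the positive part of $v^TD_b$ has expectation $\zeta_b(z,v)/2$.

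(b) In Case S, choose $c\in\{1,\dots,\kappa\}$ uniformly, independently of $y$ and $y'$. Form $y^*$ from $y$ by replacing $y_j$ by $y_j'$ for all $j\in J_c$ with $v^TD_j'>0$, and put $g^*=G(y^*)$. Each component of $G$ is affected by at most one replacement. Hence $g^*$ equals $G(y)$ plus the sum of the selected $D_j'$. In Case P, let $g^*$ be $G(y)$ plus the sum of all $D_b$ with $v^TD_b>0$. In both cases $\|g^*\|\le L$ and

$$E\,v^Tg^*=v^T\bar g(z)+\frac{\zeta(z,v)}{2\kappa}.$$

Each of the finitely many points obtained by mixing coordinates of $y$ and $y'$ has a density. So, almost surely, all elements are differentiable at all these points. Outside an event of probability at most $2ne^{-\omega}$, we have $|y_k-z_k|\le\omega\sigma_k$ and $|y'_k-z_k|\le\omega\sigma_k$ for every $k$. Then all mixed points are within distance $\delta$ of $z$, and $g^*\in K(z)$. On the exceptional event, $v^Tg^*$ exceeds the maximum over $K(z)$ by at most $2L\|v\|$. Since $4nLe^{-\omega}\le\varepsilon/4$, statement (b) follows.

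(c) Let $h_b$ be the ratio of the densities of $x+u$ and $z+u$, both restricted to $R_b$. Then $|\log h_b|\le1/(64\kappa)$, so $|h_b-1|\le1/(32\kappa)=\alpha/4$. By (3) and (a),

$$\bar g(x)-\bar g(z)=\sum_bE\,[h_b(y')D_b(y,y')]=\sum_bE\,[(h_b(y')-1)D_b(y,y')],$$

which gives (c). □

The next lemma places $Q_t$ between $\bar g$ and $K$. The error $e_t$ is governed by the reciprocals of the sample sizes $2^{\ell_b}$ rather than by their square roots.

**Lemma 2** *If $C_0$ is a sufficiently large absolute constant, then with probability at least $1-\beta$ the following holds in all iterations $t<T$. For every $v\in R^n$ and every $x\in[x^t,x^t-\tau g^t]$,*

$$v^T\bar g(x)-e_t\|v\|\le\max_{g\in Q_t}v^Tg\le\max_{g\in K(z^t)}v^Tg+(e_t+\varepsilon/4)\|v\|. \tag{11}$$

**Proof.** For the analysis, extend $u^1,u^2,\dots$ to an infinite independent sequence. For every $z\in\Gamma$ and $\ell\ge0$, define $D_b^{\ell,s}(z)$ as in Step 2.

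We use Bernstein's inequality [2] in the following form. Let $N$ independent centered variables be bounded in modulus by $\mu$ and have variance at most $V$. Then their mean exceeds $\sqrt{2V\xi/N}+\mu\xi/N$ in modulus with probability at most $2e^{-\xi}$.

Fix $z,b,\ell$ and a vector $v$ with $\|v_b\|=1$, and write $\zeta_b=\zeta_b(z,v)$. The variables $X_s=v^TD_b^{\ell,s}(z)$, $1\le s\le2^\ell$, are independent. Both $X_s$ and $|X_s|-\zeta_b$ are centered, are bounded by $\mu_b$, and have variance at most $\mu_b\zeta_b$. So, except with probability $4e^{-\xi}$, both means have modulus at most

$$\sqrt{2\mu_b\zeta_b\xi2^{-\ell}}+\mu_b\xi2^{-\ell}\le\eta\zeta_b+2\mu_b\xi2^{-\ell}/\eta\qquad\text{for all }0<\eta\le1.$$

Apply this with $\xi=\xi_\ell=\chi(\omega+\log(6T+3)+2\ell)$ to all of the following:

- every block $b$ and every $\ell\ge0$;
- each of the at most $(2T+1)^\chi$ restrictions of $z\in\Gamma$ to $R_b$;
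- each $v_b$ in a $2^{-\ell}$-net of the unit sphere having at most $(3\cdot2^\ell)^\chi$ points.

The total failure probability is at most $4(m+n)e^{-\omega}\sum_\ell(2/e^2)^\ell\le\beta$. The means of $X_s$ and $|X_s|$, and the number $\zeta_b$, are $\mu_b$-Lipschitz and positively homogeneous in $v_b$. So we can pass from the nets to all vectors. For all $z\in\Gamma$, $b$, $\ell$, $v$ and $0<\eta\le1$, we obtain

$$\max\Big(\Big|2^{-\ell}\sum_sX_s\Big|,\ \Big|2^{-\ell}\sum_s|X_s|-\zeta_b\Big|\Big)\le\eta\zeta_b+\frac{5\xi_\ell}{\eta\,2^\ell}\,\mu_b\|v_b\|. \tag{12}$$

Because (12) holds on all of $\Gamma$, it applies to the centers $z^t$, although they depend on the samples.

By (3), the mean of $G(z+u^s)$ over $s\le2^{\ell+1}$ minus the mean over $s\le2^\ell$ equals $2^{-\ell-1}\sum_b\sum_sD_b^{\ell,s}(z)$. Almost surely these means converge to $\bar g(z)$ for all $z\in\Gamma$. Therefore

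$$\bar g(z^t)-\tilde g^t=\sum_b\sum_{\ell>\ell_b}2^{-\ell-1}\sum_sD_b^{\ell,s}(z^t). \tag{13}$$

We also have

$$\max_{g\in Q_t}v^Tg=v^T\tilde g^t+\alpha\sum_b2^{-\ell_b}\sum_s|v^TD_b^{\ell_b,s}(z^t)|. \tag{14}$$

Apply (12) to the terms of (13) with $\eta=(\alpha/8)2^{-(\ell-\ell_b)/2}$. The coefficients of $\zeta_b$ then add up to $\alpha/(16(\sqrt2-1))<\alpha/4$. Apply (12) to the terms of (14) with $\eta=1/2$. Together these estimates give

$$v^T\bar g(z^t)+\frac\alpha4\zeta(z^t,v)-\mathcal E\le\max_{g\in Q_t}v^Tg\le v^T\bar g(z^t)+2\alpha\,\zeta(z^t,v)+\mathcal E, \tag{15}$$

where $\mathcal E$ collects the last terms of (12). Since $\xi_\ell$ is linear in $\ell$, we can sum the series and use (8) and (9):

$$\mathcal E\le\frac C\alpha\sum_b\xi_{\ell_b}2^{-\ell_b}\mu_b\|v_b\|\le C\kappa\chi(\omega+\log C_0)\Big(\sum_bM_b^24^{-\ell_b}\Big)^{1/2}\|v\|.$$

Choose $C_0$ so that $C(1+\log C_0)\le C_0$ for the last constant $C$. Then $\mathcal E\le e_t\|v\|$. The first inequality in (11) now follows from (15), (10) and Lemma 1(c). The second follows from (15) and Lemma 1(b). □

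A block whose variables move quickly has a small bundle, so $e_t$ can be large. This error is paid for by the lengths of the steps that caused it.

**Lemma 3** *If iterations $0,\dots,T-1$ are all carried out, then*

$$\sum_{t<T}e_t^2\le\frac{T\varepsilon^2}{64}+\frac1{32}\sum_{t<T}\|g^t\|^2.$$

**Proof.** In each iteration, the blocks with $\ell_b=p$ contribute at most $A^2W^24^{-p}\le\varepsilon^2/64$ to $e_t^2$.

Suppose that $\ell_b=\ell<p$ in iteration $t$. Let $t'$ and $t''$ be the last iterations in which levels $\ell$ and $\ell+1$, respectively, were computed. By Step 3, some $z_k$ with $k\in R_b$ was reset in an iteration $i$ with $t''<i\le t'$. Then $t'=t''+2^\ell$, $\nu_i\le\ell$ and $t'=2^\ell\lceil i/2^\ell\rceil$. Charge the term $M_b^24^{-\ell}$ to this reset. For given $i$ and $\ell$, at most $2^\ell$ values of $t$ are possible. So a reset of $z_k$ in iteration $i$ is charged only if $\nu_i<p$, and its total charge is at most

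$$\sum_{b:\,k\in R_b}M_b^2\sum_{\ell\ge\nu_i}2^{-\ell}=2^{1-\nu_i}W_k^2.$$

Consider such a reset, and put $\nu=\nu_i$ and $i'=i-2^\nu$. Then $\nu_{i'}\ge\nu+1$. Let $i''$ be the last iteration strictly between $i'$ and $i$ in which $z_k$ was reset, or $i''=i'$ if there is none. Step 1 gives

$$|x_k^{i''}-z_k^{i''}|\le(p-\nu)\rho_k,\qquad |x_k^i-z_k^{i''}|>(p+1-\nu)\rho_k.$$

Hence $\tau\sum_{i'\le t<i}|g_k^t|>\rho W_k$. By the Cauchy–Schwarz inequality,

$$2^{-\nu}W_k^2\le(\tau/\rho)^2\sum_{i'\le t<i}(g_k^t)^2.$$

For fixed $k$ and $\nu$, these intervals of summation are disjoint, and $\nu$ takes $p$ values. The sum of all charges is therefore at most $2p(\tau/\rho)^2\sum_{t<T}\|g^t\|^2$. Finally, $2pA^2(\tau/\rho)^2\le1/32$ by (6). □

**Theorem 1** *Let $F$ have the form (1) with Lipschitz elements, and let the information of Case S or Case P be available. Let $F(x^0)-\inf F\le\Delta$, $\delta>0$, $0<\varepsilon\le L$ and $0<\beta<1$. With probability at least $1-\beta$, Algorithm 1 stops within the number of evaluations given in (2) and returns a point $z$ with $\operatorname{dist}(0,K(z))\le\varepsilon$. In Case S, this means that $z$ is a $(\delta,\varepsilon)$-stationary point of $F$.*

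**Proof.** Assume that the event of Lemma 2 occurs. The set $K(z^t)$ is convex and compact, so the second inequality in (11) gives $\operatorname{dist}(g^t,K(z^t))\le e_t+\varepsilon/4$. If the algorithm stops in an iteration $t<T$, then $\operatorname{dist}(0,K(z^t))\le\varepsilon$ by Step 6.

Suppose that it stops in none of these iterations. Since $g^t$ has minimum norm in $Q_t$, we have $\max_{g\in Q_t}(-g^t)^Tg=-\|g^t\|^2$. The first inequality in (11), with $v=-g^t$, yields

$$(g^t)^T\bar g(x)\ge\|g^t\|^2-e_t\|g^t\|\ge\tfrac12(\|g^t\|^2-e_t^2)\qquad\text{for }x\in[x^t,x^{t+1}].$$

Put $U=\sum_{t<T}\|g^t\|^2$ and $V=\sum_{t<T}e_t^2$. Integrating along the steps, we get

$$\bar\Delta\ge\bar F(x^0)-\bar F(x^T)\ge\tau(U-V)/2.$$

Failure of the stopping test implies $U+V\ge T\varepsilon^2/4$. Lemma 3 then gives $V\le\frac3{32}(U+V)$, so $U-V\ge\frac34(U+V)$. Thus $\bar\Delta\ge3\tau T\varepsilon^2/32\ge3\bar\Delta/2$, which is impossible.

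It remains to count evaluations. Level $\ell$ is computed at most $\lceil T/2^\ell\rceil$ times, each time from $2^\ell(\kappa+1)$ evaluations. Since $2^p\le16AW/\varepsilon\le T$, the total is $O(\kappa pT)$. By (5), (6) and (8), this is

$$O\big(\kappa^3\chi^2\omega^5\,W\bar\Delta/(\delta\varepsilon^2)\big).$$

Now (7) gives (2). □

## 4 Optimality of the exponents

Here we consider arbitrary randomized methods that receive gradients but no function values. The hard function has a single element with polylogarithmically many variables. We first build a smooth function that forces a long search although its gradient is of moderate size. We then hide its gradient on a set of small density. The auxiliary notation of this section is independent of Sections 2 and 3. Constants $c,C>0$ are absolute, and $C_M$ depends only on $M$.

Let $\theta$ be a smooth nondecreasing function equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Let $\vartheta(s)=e^{-1/(s-1)}$ for $s>1$ and $\vartheta(s)=0$ otherwise. For $0\le t\le1$, put

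$$\varphi(s,t)=\frac34\vartheta(s)+\frac14\theta(s)+\frac18(1-\theta(s))\Big(t+\frac{\theta(4t)}{1+e^{-s}}\Big).$$

This function has values in $[0,1]$ and is nondecreasing in both arguments. For $|s|\le13$,

$$\begin{aligned}
&\varphi>3/4&&\text{if }s\ge5,\\
&\partial_s\varphi\ge c&&\text{if }2\le s\le5,\text{ or if }s\le2\text{ and }t\ge3/4,\\
&\partial_t\varphi\ge1/8&&\text{if }s\le2.
\end{aligned} \tag{16}$$

Take a complete $M$-ary tree of height $h$, with $M$ even. Every node $b$ other than the root has a *key* $u_b$, which is a unit vector in $R^d$. The variable $w$ consists of *registers* $w_{k,j}\in R^d$, where $1\le k\le h$ and $1\le j\le M$. Let $\pi(y)=(1-\theta(\|y\|-10))y$. Then $\pi(y)=y$ for $\|y\|\le12$, and $\|\pi\|\le13$ everywhere. If $b$ is the $j$-th child of a node of height $k$, its register is $w_{k,j}$, and we put

$$s_b(w)=u_b^T\pi(w_{k,j}/M^k).$$

Set $P_a=1$ for each leaf $a$. For a node $a$ with children $b_1,\dots,b_M$, set

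$$P_a=\frac1M\sum_{j=1}^M\varphi(s_{b_j},P_{b_j})\prod_{i<j}\theta(s_{b_i}-2). \tag{17}$$

Write $P$ for the function of the root.

Call $b_j$ *open* at $w$ if $s_{b_j}<3$ and $s_{b_i}>4$ for all $i<j$. A node has at most one open child. If $b_j$ is not open, then $P_{b_j}$ enters (17) through a factor that vanishes at $w$ together with all its derivatives. A node is *active* if all nodes on the path to it, the root excepted, are open.

**Lemma 4** *For $M\ge C$ there are numbers $1\le B_0\le B\le C_MC^h$, independent of $d$ and of the keys, such that*

$$\Phi(w)=-M^hP(w)+2B_0\sum_{k,j}M^k\int_0^{\|w_{k,j}\|/M^k}\theta(s-8)\,ds$$

*satisfies $\Phi(0)-\inf\Phi\le M^h$, $\|\nabla\Phi\|\le B$ and $\|\nabla^2\Phi\|\le B$. Moreover, $\|\nabla\Phi(w)\|\ge1/B$ whenever $P(w)\le1/2$.*

**Proof.** Let $\gamma_k$ and $\gamma_k'$ be the suprema of $\|\nabla P_a\|$ and $\|\nabla^2P_a\|$ over nodes of height $k$. Only the derivatives of the open child's function contribute to those of (17). Hence

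$$\gamma_k\le C_MM^{-k}+(C/M)\gamma_{k-1},\qquad \gamma'_k\le C_M(M^{-k}+\gamma_{k-1})^2+(C/M)\gamma'_{k-1}.$$

By induction, both are at most $C_M(C/M)^k$ with larger constants. Take $B_0=C_MC^h\ge1$ to be the resulting bound for $M^h\|\nabla P\|$. The upper bounds of the lemma follow.

Now let $P(w)\le1/2$. If some $\|w_{k,j}\|>12M^k$, the second term of $\Phi$ gives $\|\nabla\Phi\|\ge B_0$. So assume that $\|w_{k,j}\|\le12M^k$ for all $k,j$.

We claim that a node $a$ of height $k$ with $P_a<3/4$ has a descendant $b$ with the following properties: $s_b<5$, and the gradient of $P_a$ in the register of $b$ is $\lambda u_b$ with $\lambda\ge c\,8^{-k}M^{-k-1}$. By (16), some child of $a$ has $s_b<5$. Take the first such child.

- If $s_b\ge2$ or $P_b\ge3/4$, note that the register of $b$ enters $P_a$ only through $s_b$. All terms of (17) are nondecreasing in $s_b$, so (16) gives the claim with $\lambda\ge cM^{-k-1}$.
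- Otherwise $b$ is open and is not a leaf. In the lower registers, $\nabla P_a$ equals $\nabla P_b$ times a factor of at least $1/(8M)$. The claim follows by induction.

Apply the claim to the root. In the register of $b$, the gradient of $\Phi$ is $-M^h\lambda u_b$ plus a nonnegative multiple of the unit vector $\hat w$ in the direction of that register. The second term occurs only if the scaled register has norm at least $10$. In that case $s_b<5$ implies $u_b^T\hat w\le1/2$. Thus $\|\nabla\Phi\|\ge M^h\lambda/2\ge c\,8^{-h}/(2M)$. Enlarging $B$ completes the proof. □

Let $n=2hMd$, and write $x=(x^+,x^-)\in R^n$. Put

$$A_1=4B\sqrt n,\qquad A_2=2A_1B,\qquad w(x)=\frac{x^+-x^-}{A_2},\qquad \tilde\Phi(x)=A_1A_2\Phi(w(x)).$$

The partial derivatives of $\tilde\Phi$ occur in pairs of opposite sign and are bounded by $A_1B$. Also $\|\nabla^2\tilde\Phi\|\le1$. If $P(w(x))\le1/2$, some partial derivative is at least $4$ at $x$. It is then at least $2$ within distance $2$ of $x$.

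Given $0<\eta<1$, choose a smooth function $\psi$ with $\psi(0)=0$, $\psi(t+1)=\psi(t)+1$ and $0\le\psi'\le2/\eta$, such that $\psi'=0$ outside $(0,\eta)+\mathbb Z$. Choose a smooth function $\phi$ with compact support in $(-1,2)^n$ that equals $1$ on $[0,1]^n$. For *phases* $\xi_\iota\in[0,1]$, $\iota\in\mathbb Z^n$, and numbers $\varrho,\tau>0$, define

$$\xi(x)=\sum_\iota\xi_\iota\,\phi(x/\varrho-\iota),\qquad \Psi_k(x)=\tau\psi(x_k/\tau+\xi(x)),$$

$$F_0(x)=\tilde\Phi(\Psi(x))+\sum_k(x_k-\Psi_k(x)).$$

With $\mathbf 1=(1,\dots,1)^T$, differentiation gives

$$\nabla F_0(x)=\mathbf 1+\sum_k\psi'(x_k/\tau+\xi(x))\,\big(\partial_k\tilde\Phi(\Psi(x))-1\big)\,(e_k+\tau\nabla\xi(x)). \tag{18}$$

Fix $\varrho$ and let $\tau\to0$. Then $\Psi(x)-x$ and the terms of (18) containing $\nabla\xi$ tend to zero, uniformly in $x$, the keys and the phases. So for small $\tau$,

$$|\partial_kF_0|\le6A_1B/\eta,\qquad F_0(0)-\inf F_0\le A_1A_2M^h+1. \tag{19}$$

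Moreover, if $P(w(x))\le1/2$, then some $\partial_kF_0$ is at least $3/4$ on the unit ball around $x$. Hence

$$x\text{ is a }(1,1/2)\text{-stationary point of }F_0\ \Longrightarrow\ P(w(x))>1/2. \tag{20}$$

**Lemma 5** *Let all keys and phases be independent and uniformly distributed, and put $J=(M/2)^h-1$. Given $N$, let $\varrho$ and then $\tau$ be sufficiently small. Then every method that uses at most $N$ gradients of $F_0$ and no values returns a $(1,1/2)$-stationary point with probability at most*

$$(eNn\eta/J)^J+2(N+1)M^he^{-d/338}. \tag{21}$$

**Proof.** By conditioning on its random choices, we may assume that the method is deterministic. Call a query $x$ a *hit* if $x_k/\tau+\xi(x)\in(0,\eta)+\mathbb Z$ for some $k$. At any other query the answer is $\mathbf 1$.

*The hits form few clusters.* Fix the keys. The *own* phase of $x$ is the one with index $\lfloor x/\varrho\rfloor$. It enters $\xi(x)$ with coefficient $1$. The phases *near* $x$ are those with $x/\varrho-\iota\in(-1,2)^n$.

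Initially all phases are covered. A hit whose own phase is covered is called *fresh*. At a fresh hit, and at every query whose own phase is already uncovered, we uncover all phases near the query. At the remaining queries we uncover nothing.

Fix times $t_1<\dots<t_J$, and define an auxiliary run as follows. At these times, and at queries whose own phase is uncovered, it uncovers the near phases and answers correctly. Otherwise it answers $\mathbf 1$. If $t_1,\dots,t_J$ are the first $J$ fresh hits of the true run, the two runs agree up to time $t_J$.

In the auxiliary run, each query is determined by the phases already uncovered. A covered own phase is therefore uniform, and independent of the past and of the other phases. So the conditional probability of a fresh hit at time $t_i$ is at most $n\eta$. Whether it occurred is determined by the phases then uncovered. It follows that the true run has $J$ or more fresh hits with probability at most

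$$\binom NJ(n\eta)^J\le(eNn\eta/J)^J.$$

A query whose own phase is uncovered lies within $2\varrho\sqrt n$ of the query that uncovered this phase. Following such links backwards, we see that every hit lies within $2N\varrho\sqrt n$ of a fresh hit. This divides the hits into clusters, one for each fresh hit. For small $\varrho$ and $\tau$, every function $s_b(w(\Psi(x)))$ varies by less than $1$ on a cluster. Two children of one node then cannot both be open at points of the same cluster. So *at most one leaf is active on each cluster*.

*Success requires many active leaves.* Now fix the phases. For a set $S$ of nodes, let the superscript $S$ mean that the keys of nodes outside $S$ are replaced by zero.

Define an ideal run, starting with $S=\emptyset$. At a hit $x$, put $w=w(\Psi(x))$. As long as some non-root node $b\notin S$ is active at $w$ for the modified keys and has $P_b^S(w)>1/2$, add the lowest such node to $S$. Then answer with $\nabla F_0^S(x)$. Other queries are answered by $\mathbf 1$. At the returned point $x$, enlarge $S$ in the same way, using $w=w(x)$.

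The ideal run reads only keys in $S$, so the other keys remain independent and uniform. A uniform unit vector $u\in R^d$ satisfies the spherical cap bound $\Pr(u^Ty\ge1)\le e^{-d/(2\|y\|^2)}$. There are at most $2M^h$ keys. Thus, except with the probability given by the second term of (21), the following holds at each point $w$ considered: every node that is outside $S$ when this point is reached has $s_b(w)<1$. Assume this event.

The open nodes are then the same for the true and the modified keys. We show by induction on the height that, after $S$ is enlarged, $P_a$ and $P_a^S$ have the same value and gradient at $w$ for every active node $a$, including the root. In (17), the function of the open child agrees by induction, and the functions of the other children do not matter. For a child $b\notin S$, both $s_b$ and $s_b^S$ are below $1$. They therefore enter (17) only through the term containing $\theta(4P_b)$. This term vanishes to first order, either because $b$ is not open or because $b$ is open and $P_b=P_b^S\le1/2$. This completes the induction. Hence the ideal run is the true run.

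Suppose that the returned point is stationary. By (20), $P^S>1/2$ there. Whenever $P_a^S>1/2$ for an inner node $a$, more than $M/2$ terms of (17) are nonzero. The first $M/2$ children of $a$ then have $s_b^S>4$, so they belong to $S$. Each of them had $P_b^S>1/2$ when it was added. By induction, $S$ contains at least $(M/2)^h=J+1$ leaves. Each of these leaves was active at a hit or at the returned point. So there were at least $J$ fresh hits, and (21) follows. □

**Theorem 2** *For every $0<\gamma<1$ there is a constant $C_\gamma$ with the following property. Let $H=\Delta/(\delta\varepsilon)\ge C_\gamma$ and $H^\gamma\le L/\varepsilon\le H$. Then there is a dimension $n\le C_\gamma\log^2H$ for which the following holds. For every randomized method that uses no function values and at most*

$$H^{-\gamma}\,\frac{\Delta L}{\delta\varepsilon^2}$$

*gradients, there is $F\in C^\infty(R^n)$ with $|\partial_kF|\le L/\sqrt n$ for all $k$ and $F(0)-\inf F\le\Delta$, on which the method returns a $(\delta,\varepsilon)$-stationary point with probability at most $1/2$.*

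**Proof.** Put $h=\lfloor(1-\gamma/4)\log H/\log M\rfloor$ and $d=\lceil1400\log H\rceil$. Choose the even number $M$, depending only on $\gamma$, so large that $2^h$ and the factor $C^h$ of Lemma 4 are at most $H^{\gamma/100}$. Then $n=O(\log^2H)$. For large $H$, we have $B\le H^{\gamma/50}$ and $J\ge H^{1-\gamma/2}$.

Put $\eta=12A_1B\sqrt n\,\varepsilon/L$ and $F(x)=2\varepsilon\delta F_0(x/\delta)$. For large $H$,

$$n\eta\le H^{\gamma/8}\varepsilon/L<1,\qquad 2(A_1A_2M^h+1)\le H.$$

By (19), $F$ satisfies the required bounds. Its $(\delta,\varepsilon)$-stationary points correspond to the $(1,1/2)$-stationary points of $F_0$.

Let $N=\lfloor H^{1-\gamma}L/\varepsilon\rfloor$. Then $Nn\eta\le H^{1-7\gamma/8}$ and $N\le H^2$. So both terms of (21) are at most $1/4$ for large $H$. This bounds the success probability averaged over keys and phases, and some fixed choice of them does no better than the average. □

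This function has the form (1) with $m=1$ and $q=r=n$. The evaluations and the sets $K$ of the two cases then coincide, and the constant $L$ of Case P is larger by at most the factor $\sqrt n=O(\log H)$.

Fix $L=\Delta=1$, and suppose that a method without function values has a bound $\delta^{-a}\varepsilon^{-b}$ times a polynomial in $q$, $r$ and $\omega$. Theorem 2 with $\delta=1$ forces $b\ge2$. With $\delta=\varepsilon^k$ and arbitrarily large $k$, it forces $a\ge1$.

## 5 Implementation details

Step 5 is a linear least squares problem with simple bounds, and the analysis assumes that it is solved exactly. Each block supplies at most $2^p=O(AW/\varepsilon)$ columns. Each column has at most $q$ nonzeros in Case S and at most $r$ in Case P. For fixed $q$ or $r$ and fixed $L/\varepsilon$, the storage is therefore linear in the number of blocks, up to the factor $\omega$. The dense constraints that [20] identifies as the obstacle for ordinary bundle methods do not arise.

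By duality and (14), the direction $-g^t$ minimizes the convex function

$$v\mapsto(\tilde g^t)^Tv+\alpha\sum_b2^{-\ell_b}\sum_s|v^TD_b^{\ell_b,s}|+\frac12\|v\|^2.$$

The middle term is a sum of seminorms built from local gradient differences. It plays the role of the partitioned quadratic form in [20].

The scope of the results is as follows.

- Theorem 1 counts gradient evaluations, not arithmetic operations. We have not optimized the constants or the powers of $q$, $r$ and $\omega$, and we report no computational experiments.
- The Goldstein condition for $F$ itself is obtained at a cost polynomial in $q$. When only $r$ is small, we obtain the elementwise condition of Case P.
- Theorem 2 uses an element whose size grows polylogarithmically, and it excludes function values. It does not determine the exponents for one fixed element size, or for methods that also evaluate $F$.
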